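Claude

*Autonomous unpublished manuscript*

*Research Note*

# Shaping is Initialization: A Proof by Change of Variable

## Abstract

Potential-based shaping and Q-value initialization are two ways of giving prior knowledge to a reinforcement learner. Wiewiora (2003) showed that they produce identical updates, by an induction that expands and compares the updates of two learners.

This note proves the same theorem with one equation about one learner. Adding the potential to the shaped learner's table gives a table that meets the definition of the initialized learner's table. The substitution is the one Ng, Harada, and Russell (1999) made in the Bellman equation, applied here to the learning rule. The argument also covers Sarsa and eligibility traces, and the only property of the maximum that it uses turns out to be necessary.

## 1. Potential-Based Shaping

A designer who knows which states are promising can record that knowledge in a real-valued *potential function* $\Phi$ on the states. Ng, Harada, and Russell (1999) proposed paying the learner the extra reward

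$$F(s,s') = \gamma\Phi(s') - \Phi(s)$$

whenever it moves from $s$ to $s'$, with $\gamma$ the discount rate. They showed that this preserves optimal policies by shifting the optimal Q-values by $\Phi$ and recognizing the result as the solution of another Bellman equation.

Wiewiora (2003) proved a counterpart that holds at every step of learning: Q-learning with these rewards makes the same updates as unshaped Q-learning with $\Phi$ added to its initial table. His proof splits each learner's table into an initial part and an accumulated change. It then assumes that the changes agree so far, and expands both error terms until they match. Devlin and Kudenko (2011) extended the proof to multi-agent systems. The reading of the theorem as a fixed offset between two tables is also known (Bahrpeyma, 2026, Section 2.3), as is the one-step cancellation behind it (see, for state values, *Same Rankings, Different Learning Outcomes*, 2026).

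We observe that the substitution of Ng et al. proves Wiewiora's theorem directly. They needed the Bellman equation to have a unique solution. Here we need only that a learner's table is defined by its initial values, its update rule and its experiences. No result from the works above is assumed.

## 2. New Proof

The setting is Wiewiora's. Learner $L$ keeps a table $Q$, starts from an arbitrary table $Q_0$, and receives shaping rewards. Learner $L'$ keeps a table $Q'$, starts from $Q'_0(s,a) = Q_0(s,a) + \Phi(s)$, and receives none.

An experience $\langle s,a,r,s'\rangle$ records that action $a$ in state $s$ earned reward $r$ and led to state $s'$. On this experience each learner changes one entry, using a common learning rate $\alpha$:

$$Q(s,a) \leftarrow Q(s,a) + \alpha\big(r + \gamma\Phi(s') - \Phi(s) + \gamma\max_{a'} Q(s',a') - Q(s,a)\big), \tag{1}$$

$$Q'(s,a) \leftarrow Q'(s,a) + \alpha\big(r + \gamma\max_{a'} Q'(s',a') - Q'(s,a)\big). \tag{2}$$

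Write $\Delta Q = Q - Q_0$ and $\Delta Q' = Q' - Q'_0$ for the accumulated changes.

**Theorem 1** (Wiewiora, 2003) *After any sequence of experiences shared by $L$ and $L'$, we have $Q'(s,a) = Q(s,a) + \Phi(s)$ and $\Delta Q'(s,a) = \Delta Q(s,a)$ for all $s$ and $a$.*

*Proof:* Let $U(s,a)$ stand for $Q(s,a) + \Phi(s)$ throughout learning. Add $\Phi(s)$ to both sides of (1), and move $\Phi(s')$, which does not depend on $a'$, inside the maximum. The rule becomes

$$U(s,a) \leftarrow U(s,a) + \alpha\big(r + \gamma\max_{a'} U(s',a') - U(s,a)\big).$$

So $U$ starts at $Q'_0$ and follows rule (2), which is the definition of $Q'$. Hence $Q' = U$, and subtracting $Q'_0$ gives $\Delta Q' = \Delta Q$. □

The proof places no condition on the potential, the discount rate or the source of the experiences. It allows $s' = s$, and it allows the common learning rate to vary from step to step.

The statement about behavior follows. A policy is *advantage-based* if its action probabilities in a state depend on the table only through the differences between that state's Q-values. Boltzmann exploration is an example. So are the greedy and $\epsilon$-greedy policies, with ties broken uniformly or in a fixed order.

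**Theorem 2** (Wiewiora, 2003) *Suppose $L$ and $L'$ follow the same advantage-based policy. After any shared sequence of experiences, they choose each action with the same probability.*

*Proof:* By Theorem 1, $Q'(s,a) - Q'(s,b) = Q(s,a) - Q(s,b)$ for every state $s$ and all actions $a$ and $b$. □

The original proof of Theorem 1 uses a decomposition of both tables, an inductive hypothesis and six displayed lines of algebra. The proof above rewrites one rule once, and the rewriting is valid for every table, so it needs no hypothesis relating the learners. Induction survives only in the fact that a recursive definition determines a single sequence.

The gain is in the structure of the argument, and we claim no new identity. One could also shorten the original induction by taking $Q' = Q + \Phi$ as its hypothesis. That version uses the same algebra as ours, and we save only its hypothesis and its comparison of two updates. We know of no earlier presentation in the form given here, though an argument this short may well be folklore.

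## 3. Shaping in Other Learning Algorithms

Wiewiora states without proof that the equivalence extends to Sarsa and to eligibility traces. The change of variable proves this too, and shows what the equivalence depends on.

Replace the maximum in (1) and (2) by a *backup* $B$, a real-valued function of the row of Q-values at $s'$. For a row $v$ and a number $c$, let $v + c$ be the row with $c$ added to every entry.

**Theorem 3** *Let $\alpha\gamma \neq 0$. With the backup $B$, the conclusion of Theorem 1 holds for all $Q_0$, all $\Phi$ and all sequences of experiences if and only if*

$$B(v + c) = B(v) + c \quad \text{for every row } v \text{ and number } c. \tag{3}$$

*Proof:* If (3) holds, then $\Phi(s')$ can be moved inside $B$, and the proof of Theorem 1 applies as written. Conversely, take a single experience $\langle s,a,r,s'\rangle$, with $Q_0(s',\cdot) = v$ and $\Phi(s') = c$. Subtracting the two updates gives

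$$\Delta Q'(s,a) - \Delta Q(s,a) = \alpha\gamma\big(B(v+c) - B(v) - c\big).$$

The left side is zero by assumption, so (3) follows. □

Thus the one fact about the maximum used in Section 2 is itself the one-experience case of Theorem 1. Every proof of that theorem establishes it.

For sufficiency, the backup may change from step to step, provided both learners use the same one. This covers Sarsa, whose backup selects the entry of the next action in the shared sequence.

With accumulating or replacing traces, each entry $(x,b)$ is increased by $\alpha\,e(x,b)$ times the parenthesized error term, where the trace $e$ is determined by the experiences alone. The substitution turns the shaped error term of $Q$ into the unshaped error term of $U$, and leaves $e$ as it is. Since $\Phi$ is fixed, $U$ receives the same increments as $Q$. So $U$ again starts at $Q'_0$ and follows the rule of $L'$, and $U = Q'$.

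## 4. Conclusion

A shaped Q-learner is an unshaped one that stores its values with the potential subtracted. Writing its update rule in terms of the unsubtracted values proves the equivalence of shaping and initialization at full strength. The same step works for every backup that commutes with adding a constant, and for no other backup does the equivalence hold in general.
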